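# A Contraction Method for Parallel Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg, Plotkin, Shmoys, and Tardos used an interior-point method to find a maximum-weight bipartite matching deterministically in $O^*(\sqrt m\log C)$ parallel time with $m^3$ processors.¹ We give a short, self-contained proof of their theorem that uses no linear programming and solves no linear system. The interior-point method is replaced by a fixed-point iteration, which is a contraction because it consists of two reflections and a damping factor. The resulting algorithm takes $O^*((mn)^{1/4}\log C)$ time on a PRAM with $n^3$ processors and words of $O(\log(nC))$ bits.

¹ The graph has $n$ nodes and $m\ge n-1$ edges. Its weights are integers of absolute value at most $C$, where $C\ge2$. The notation $O^*$ hides powers of $\log n$.

## 1 Introduction

This paper gives an elementary proof of the main theorem of Goldberg, Plotkin, Shmoys, and Tardos [8, Theorem 4.6]: a maximum-weight matching in a bipartite graph can be found deterministically in $O^*(\sqrt m\log C)$ time with $m^3$ processors. Their result improved, for sparse graphs, on the $O^*(n^{2/3})$ matching algorithm of Goldberg, Plotkin, and Vaidya [9].

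The proof in [8] builds an artificial linear program with a well-centered starting point, runs Ye's algorithm [20] on it, repairs the infeasibility of the result, and rounds. It takes from other papers both the progress guarantee for a step of Ye's algorithm and the parallel matrix inversion that implements the step. Other interior-point methods [4, 14, 19] also solve a new linear system in every iteration. Some give better bounds; for example, the randomized flow algorithm of Lee and Sidford [14] needs only about $\sqrt n$ iterations.

Recently Chatterjee, Ghosh, Gurjar, Raj, and Thierauf [2] proved that bipartite matching, with polynomially bounded weights, is in NC. Kopparty and Saraf [12] simplified their decision criterion. These algorithms are much faster than ours, but even the simplified criterion asks for the rank of a matrix of order $\Theta(n^3)$. As they stand, they do not meet the processor bound of [8] on sparse graphs.

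Our algorithm works in phases, each of which gains one bit of accuracy. Let $k\approx(mn)^{1/4}$. A phase first looks for node prices that satisfy a certain balance equation. One application of the Cauchy–Schwarz inequality shows that such prices define a fractional solution violating the perfect matching constraints by only $O(k)$ in total. The prices come from the fixed point of an explicit map that shrinks distances by the factor $k/(k+1)$, so $O(k\log n)$ iterations suffice to approximate them. The phase then rounds the fractional solution and matches the remaining $O(k)$ nodes along shortest augmenting paths.

This argument needs no barrier or potential function, no special starting point, and no matrix inversion. Rounding errors are easy to control, since a contraction damps them. In exchange we use two textbook devices that [8] does not need, cost scaling and the Hungarian augmentation, and we prove both. Only Banach's fixed-point theorem and basic PRAM routines are taken for granted.

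The ingredients have a long history.

- Scaling in which each phase ends with a few shortest augmenting paths [13] appears in Gabow and Tarjan [7], Orlin and Ahuja [18], and [9].
- The closest precedent for our outline is the work of Assadi, Jambulapati, Jin, Sidford, and Tian [1]. They obtain an exact unweighted matching in the streaming model from a first-order method, rounding, and augmentation. Cohen and Roghani [3] give another fast local method for approximate fractional matching.
- Our map is a Peaceman–Rachford splitting [15], damped as in Halpern [10]. Related splittings were applied to assignment and transport problems in [5, 17, 21]. Relation (1) below is familiar from quadratically regularized transport [16].
- The rounding is Gabow's Euler partition technique [6], used as in [8] but with a different quantity to preserve.

Our contribution is the short analysis in Section 3 and its use, inside cost scaling, for the exact weighted problem. We have not found this proof in the literature.

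Section 2 fixes notation and recalls the contraction principle. Section 3 computes the prices. Section 4 turns prices into a perfect matching and proves the theorem. Section 5 closes with two questions.

## 2 Preliminaries

The input is a simple bipartite graph $G=(V,E)$ with sides $L$ and $R$, and integer edge weights $w$ with $|w_e|\le C$. As in [8], we assume $m\ge n-1>1$ and $C\ge2$. Rounding $C$ up, we take it to be a power of two. Logarithms are binary.

The model is a deterministic CRCW PRAM with unit-time arithmetic on integers of $O(\log(nC))$ bits. We use the following standard routines [11]. Sums, sorting, and pointer jumping on $O(m)$ items take $O(\log n)$ time with $m$ processors. With nonnegative arc lengths, all distances and a simple shortest path between given node sets can be found by repeated $(\min,+)$ squaring in $O(\log^2 n)$ time with $n^3$ processors.

It suffices to find a maximum-weight *perfect* matching. To see this, take two copies of $G$, with the sides exchanged in the second, and join each node to its copy by an edge of weight zero. A perfect matching of this bipartite graph restricts to a matching in each copy. Conversely, any matching of $G$, taken in both copies, extends to a perfect matching. Hence an optimal perfect matching restricts to a maximum-weight matching of $G$. The construction changes $n$ and $m$ by constant factors. From now on $G$, $n$, and $m$ refer to the new graph, which has a perfect matching. We put
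$$k=\lceil (mn)^{1/4}\rceil .$$

We write $d(v)$ for the degree of $v$, $\|\cdot\|$ for the Euclidean norm, and $s^+=\max(s,0)$. A node is *free* if the current matching does not cover it. For a vector $x$ on the edges, $x(v)$ is its sum over the edges at $v$, and $x(M)$ is its sum over an edge set $M$. The *defect* of $x$ is
$$D(x)=\sum_{v\in V}|1-x(v)|.$$

For a vector $y$ of *prices* on the nodes and an edge $e=uv$, we write $y(e)=y_u+y_v$. Two cost vectors are *equivalent* if their difference has the form $e\mapsto y(e)$. Passing to equivalent costs changes the cost of every perfect matching by the same amount. A cost vector $c$ is *normalized* if $c\ge0$ and some perfect matching has $c_e\le4$ on each of its edges.

The convergence analysis rests on the following form of the contraction principle.

**Lemma 2.1** Let $\rho=k/(k+1)$, and let $F:\mathbb R^N\to\mathbb R^N$ satisfy $\|F(z)-F(\tilde z)\|\le\rho\|z-\tilde z\|$ for all $z,\tilde z$. Then $F$ has a fixed point $z^*$. If $z^0=0$ and $\|z^{i+1}-F(z^i)\|\le\varepsilon$ for all $i$, then
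$$\|z^i-z^*\|\le(k+1)\bigl(\rho^i\|F(0)\|+\varepsilon\bigr).$$

*Proof:* Existence is Banach's theorem. The case $i=0$ follows from $\|z^*\|\le\|F(0)\|+\rho\|z^*\|$. The induction step follows from $\|z^{i+1}-z^*\|\le\rho\|z^i-z^*\|+\varepsilon$. ∎

## 3 Finding Near-Balanced Prices

In this section we fix a normalized cost vector $c$ and compute prices that define a fractional solution of small defect.

Prices $y$ determine a *flow* $x$ by
$$x_e=(y(e)-c_e)^+ . \tag{1}$$
We call the prices *balanced* if their flow satisfies
$$1-x(v)=\frac{d(v)\,y_v}{2k(k+1)}\qquad\text{for every }v\in V. \tag{2}$$
Thus a node may miss its demand of one unit, but only in proportion to its price.

**Lemma 3.1** The flow of balanced prices satisfies $x\le1$ and $D(x)\le2k$.

*Proof:* If $x_e>0$, then $y(e)>c_e\ge0$. So some end $v$ of $e$ has $y_v>0$, and (2) gives $x_e\le x(v)<1$.

Let $M_0$ be a perfect matching with $c_e\le4$ on its edges. Then
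$$\sum_v y_v=\sum_{e\in M_0}y(e)\le\sum_{e\in M_0}(c_e+x_e)\le\frac{5n}{2},
\qquad
\sum_v y_v\,x(v)=\sum_e x_e\,y(e)\ge0 .$$
Subtracting and using (2), we get
$$2k(k+1)\sum_v\frac{(1-x(v))^2}{d(v)}=\sum_v y_v\,(1-x(v))\le\frac{5n}{2}.$$
Since $\sum_v d(v)=2m$, the Cauchy–Schwarz inequality gives $D(x)^2\le 5mn/(2k^2)\le4k^2$. ∎

To find balanced prices, we keep a number $z_{ve}$ for each edge $e$ and each end $v$ of $e$. Figure 1 defines a map $F$ on these vectors $z\in\mathbb R^{2m}$. The *prices of $z$* are $y=\frac{k}{2k+1}\,p$, where $p$ is the vector computed in the figure.

> **procedure** $F(z)$;
>
> **for** each edge $e=uv$ **do**
>
> $\qquad t_e\leftarrow(z_{ue}+z_{ve}-c_e)^+;\quad z'_{ue}\leftarrow z_{ue}-t_e;\quad z'_{ve}\leftarrow z_{ve}-t_e;$
>
> **for** each node $v$ **do**
>
> $\qquad p_v\leftarrow\frac{2}{d(v)}\bigl(k+1+\sum_{e\ni v}z'_{ve}\bigr);$
>
> **return** the vector with coordinates $\frac{k}{k+1}\,(p_v-z'_{ve})$
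>
> **end.**

*Figure 1: One step of the iteration*

**Lemma 3.2** The map $F$ satisfies the hypothesis of Lemma 2.1. Moreover, the prices of $z$ and $\tilde z$ differ at each node by at most $\|z-\tilde z\|$.

*Proof:* On an edge $e=uv$, the step $z\mapsto z'$ preserves the difference $z_{ue}-z_{ve}$. It replaces the sum $s=z_{ue}+z_{ve}$ by
$$s-2(s-c_e)^+=c_e-|s-c_e|,$$
which is a 1-Lipschitz function of $s$. Up to a factor $\sqrt2$, the sum and the difference are orthonormal coordinates on the pair. So this step does not increase distances.

At a node $v$, let $\mu$ be the mean of the numbers $z'_{ve}$. Then
$$p_v-z'_{ve}=(2\mu-z'_{ve})+2(k+1)/d(v).$$
This is the reflection in the line of constant vectors followed by a translation, so it preserves distances. The factor $k/(k+1)$ now gives the first claim.

For the second claim, replacing $z$ by $\tilde z$ changes $\mu$ by at most $\|z-\tilde z\|$. It therefore changes $p_v$ by at most twice that amount, and $k/(2k+1)<1/2$. ∎

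**Lemma 3.3** The prices of a fixed point of $F$ are balanced.

*Proof:* Let $z=F(z)$ have prices $y$, and put $x=t/(2k+1)$. The fixed-point equation $(k+1)z_{ve}=k(p_v-z_{ve}+t_e)$ gives
$$z_{ve}=y_v+kx_e,\qquad z'_{ve}=y_v-(k+1)x_e .$$

Substituting the first identity in the definition of $t_e$ gives
$$(2k+1)x_e=(y(e)-c_e+2kx_e)^+ .$$
If $x_e>0$, this says that $x_e=y(e)-c_e$. If $x_e=0$, it says that $y(e)\le c_e$. Hence (1) holds.

Substituting the second identity in the definition of $p_v$ gives
$$\frac{2k+1}{k}\,y_v=2y_v+\frac{2(k+1)}{d(v)}\,(1-x(v)),$$
which is (2). ∎

Let $\eta$ be the largest power of two not exceeding $1/(16km^2)$. The procedure *Prices* starts from $z=0$ and applies $F$ repeatedly, rounding each coordinate down to a multiple of $\eta$ after every step. It returns the prices of the last iterate, rounded in the same way.

**Lemma 3.4** In $O(k\log^2n)$ time with $m$ processors, *Prices* finds prices whose flow satisfies $x\le2$ and $D(x)\le2k+2$. The iterates and the prices have magnitude $n^{O(1)}$.

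*Proof:* Since $c\ge0$, we have $F(0)_{ve}=2k/d(v)$, and so $\|F(0)\|\le2k\sqrt n$. Apply Lemma 2.1 with $\varepsilon=\eta\sqrt{2m}$, noting that $(k+1)\varepsilon\le1/(8m)$. All iterates have norm $n^{O(1)}$, and after $O(k\log n)$ steps the iterate is within $1/(4m)$ of the fixed point. Each step takes $O(\log n)$ time.

By Lemmas 3.2 and 3.3, each returned price is within $1/(4m)+\eta\le1/(2m)$ of the corresponding balanced price. So each $x_e$ is within $1/m$ of the balanced flow, and the two defects differ by at most $2$. Lemma 3.1 gives the bounds on $x$ and $D(x)$. The prices of the zero vector lie in $[0,k+1]$, so Lemma 3.2 also bounds the magnitude of the returned prices. ∎

## 4 The Finish-Up Stage

We now turn the flow of Section 3 into a perfect matching. The procedure *Round* finds a large matching in the support of the flow, and the procedure *Augment* completes it one edge at a time. Each is described in the proof of its lemma.

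**Lemma 4.1** Given $x\in[0,2]^E$, *Round* finds a matching that uses only edges with $x_e>0$ and leaves at most $3D(x)+6$ nodes free. It takes $O(\log^2n)$ time with $m$ processors.

*Proof:* We work on a copy of $x$. First round each coordinate down to a multiple of $h=2^{-\lceil\log m\rceil}$. This raises the defect by at most $2$. We show how to double $h$, as long as $h<1$, without raising the defect or enlarging the support.

Call an edge *odd* if $x_e/h$ is odd. At every node, pair up the incident odd edges, leaving at most one unpaired. An odd edge has at most one partner at its end in $L$ and at most one at its end in $R$. The partner relation therefore forms paths and even cycles. By pointer jumping, we give the odd edges signs $\sigma_e=\pm1$ so that partners have opposite signs. On all other edges put $\sigma_e=0$.

Both vectors $x\pm h\sigma$ are nonnegative, vanish wherever $x$ does, and consist of multiples of $2h$. At a node with no unpaired odd edge, $x(v)$ is unchanged. At any other node, $1-x(v)$ is an odd multiple of $h$, so $|1-x(v)|$ rises by $h$ for one vector and falls by $h$ for the other. Thus the two defects average to $D(x)$. We keep the vector with the smaller defect.

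After $\lceil\log m\rceil$ doublings, each taking $O(\log n)$ time, $x$ is integral. Return the edges $e=uv$ with $x_e=x(u)=x(v)=1$; they form a matching. A free node either has $x(v)\neq1$ or is joined by an edge of the support to a node with $x(u)\ge2$. A node with $x(v)=0$ accounts for one free node, and a node with $x(v)=j\ge2$ accounts for at most $j+1\le3(j-1)$. So the number of free nodes is at most three times the final defect. ∎

**Lemma 4.2** Suppose that costs $a\ge0$ vanish on a matching $M$ that is not perfect. In $O(\log^2n)$ time with $n^3$ processors, *Augment* finds equivalent costs $a'\ge0$ that vanish on a matching with $|M|+1$ edges.

*Proof:* Direct the edges of $M$ from $R$ to $L$ and all other edges from $L$ to $R$, with lengths $a$. The symmetric difference of $M$ and a perfect matching contains a directed path from a free node of $L$ to a free node of $R$. Let $P$ be a shortest such path, and let $\lambda$ be its length. Let $\ell_v$ be the smaller of $\lambda$ and the distance to $v$ from the free nodes of $L$. Define
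$$a'_{uv}=a_{uv}+\ell_u-\ell_v\qquad(u\in L,\ v\in R).$$

If $uv\notin M$, the triangle inequality gives $a'_{uv}\ge0$, with equality on $P$. If $uv\in M$, the only arc entering $u$ comes from $v$ and has length zero, so $\ell_u=\ell_v$ and $a'_{uv}=0$. Hence $a'$ vanishes on the symmetric difference of $M$ and $P$, which is the required matching. ∎

Figure 2 gives the whole algorithm. A *phase* is one pass through its outer loop.

> **procedure** *Match*$(G,w)$;
>
> $c\leftarrow1-w/C$;
>
> **repeat** $T=\lfloor\log(2nC)\rfloor+1$ **times begin**
>
> $\qquad y\leftarrow\textit{Prices}(c);$
>
> $\qquad$**for** each edge $e$ **do** $\;x_e\leftarrow(y(e)-c_e)^+;\;\; a_e\leftarrow(c_e-y(e))^+;$
>
> $\qquad M\leftarrow\textit{Round}(x);$
>
> $\qquad$**while** $M$ is not perfect **do** $(a,M)\leftarrow\textit{Augment}(a,M);$
>
> $\qquad c\leftarrow2(a+2-x);$
>
> **end**;
>
> **return** $M$
>
> **end.**

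*Figure 2: Finding a maximum-weight perfect matching*

**Lemma 4.3** *Match* returns a maximum-weight perfect matching and calls *Augment* at most $3k+6$ times per phase.

*Proof:* Initially $0\le c\le2$, so $c$ is normalized. Consider a phase that starts with normalized $c$. By Lemmas 3.4 and 4.1, the matching returned by *Round* leaves at most $6k+12$ nodes free. The costs $a$ vanish on this matching, because $x_e>0$ implies $a_e=0$. So Lemma 4.2 applies, and at most $3k+6$ calls make $M$ perfect.

When $a$ is first defined, $a_e-x_e=c_e-y(e)$. Afterwards $a$ is only replaced by equivalent costs. Hence at the end of the phase $a+2-x$ is equivalent to $c$, the constant $2$ coming from a price of $1$ at every node. Since $a\ge0$ and $0\le x\le2$, this vector is nonnegative. It is at most $2$ on $M$, where $a$ vanishes. Thus the new $c$ is equivalent to twice the old one, is nonnegative, and is at most $4$ on $M$. In particular, it is normalized.

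After $T$ phases, $c$ is equivalent to $-2^Tw/C$. For every perfect matching $M^*$ we therefore have
$$\frac{2^T}{C}\,\bigl(w(M^*)-w(M)\bigr)=c(M)-c(M^*)\le4\cdot\frac n2 .$$
Since $2^T>2nC$, this gives $w(M^*)-w(M)<1$. The weights are integers, so $M$ is optimal. ∎

It remains to check that the numbers fit in a word.

**Lemma 4.4** *Match* can be carried out with integers of $O(\log(nC))$ bits.

*Proof:* All stored costs, prices, flows, and iterates are multiples of $\min(\eta,1/C)$. Evaluating $F$ and its prices introduces only the denominators $d(v)$, $k+1$, and $2k+1$ before the result is rounded. By Lemma 3.4, it remains to bound the costs.

A call of *Augment* raises each cost by at most $\lambda$. It lowers the cost of every perfect matching by $\sum_{v\in R}\ell_v-\sum_{u\in L}\ell_u$. This amount is at least $\lambda$, since matched pairs cancel, free nodes of $L$ have $\ell=0$, and free nodes of $R$ have $\ell=\lambda$.

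Let $M_0$ be a perfect matching with $c_e\le4$ on its edges at the start of a phase. Costs stay nonnegative, so the values of $\lambda$ in this phase sum to at most the initial value of $a(M_0)$. That value is at most $2n+\sum_v|y_v|=n^{O(1)}$. Hence a phase takes the largest cost from $B$ to at most $2B+n^{O(1)}$. Over $T$ phases, all costs remain $(nC)^{O(1)}$. ∎

**Theorem 4.5** A maximum-weight matching in a bipartite graph with $n$ nodes, $m\ge n-1$ edges, and integer weights of absolute value at most $C$, where $C\ge2$, can be found deterministically in
$$O\bigl((mn)^{1/4}\log^2n\,\log(nC)\bigr)$$
time with $n^3$ processors. In particular, it can be found in $O^*(\sqrt m\log C)$ time with $m^3$ processors.

*Proof:* Apply *Match* to the doubled graph of Section 2. It is correct by Lemma 4.3 and runs within the model by Lemma 4.4. By Lemmas 3.4 and 4.1–4.3, each of its $O(\log(nC))$ phases takes $O(k\log^2n)$ time. The second statement follows from $n\le m+1$ and $\log(nC)=O(\log n\log C)$. Constant factors in the number of processors are absorbed into the time. ∎

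Taking all weights equal to one gives the unweighted result.

**Corollary 4.6** A maximum-cardinality matching in a bipartite graph with $m\ge n-1$ can be found deterministically in $O((mn)^{1/4}\log^3n)$ time with $n^3$ processors.

## 5 Conclusions

The bounds of [8] do not require an interior-point method. The exponent in our running time comes from balancing two costs. With damping factor $k/(k+1)$, the iteration needs about $k$ steps and leaves $O(\sqrt{mn}/k)$ nodes to be matched one at a time.

Two questions remain. The degrees enter the defect bound through the Cauchy–Schwarz inequality in Lemma 3.1. Is there an equally simple contraction that avoids this loss and gives $O^*(\sqrt n\log C)$ time at every density? Also, *Augment* is the only procedure that needs more than $m$ processors. It would be interesting to replace it by a cheaper step while keeping the proof short.
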